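# FACET: Sampling from Constrained Fisher–Bingham Distributions at Any Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Gibbs distribution of any non-convex quadratic on the unit sphere or ball in $\mathbb R^d$, restricted by $O(\log d)$ linear inequalities, can be sampled and normalized in polynomial time. With $k$ inequalities, the running time is $4^k$ times a polynomial in the input length and $\log(1/\varepsilon)$, so it is polylogarithmic in the inverse temperature. The exponent is optimal up to a constant factor under the Exponential Time Hypothesis. Ge, Lee, Lu and Risteski (2021) asked which non-convex optimization problems have efficient sampling counterparts. Our result settles this for the trust-region problem with linear inequalities.

## 1 Introduction

Several non-convex problems in machine learning can be optimized globally in polynomial time. Bayesian inference and private learning ask for more, namely a sample from the associated Gibbs distribution, and here guarantees are rare. Ge et al. (2021) gave an efficient sampler for the Bingham distribution, the counterpart of the eigenvector problem, and asked which other non-convex problems admit one.

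A natural next case is a quadratic objective with a norm constraint and linear inequalities. It can be optimized in polynomial time when the inequalities create polynomially many faces (Bienstock and Michalka, 2014). In this paper we solve the sampling problem.

Let $d\ge2$, and let $\nu$ be the uniform probability measure on the unit sphere $\mathbb S\subset\mathbb R^d$. The input consists of
$$f(x)=x^\top Mx+v^\top x,\qquad P=\{x\in\mathbb R^d\mid a_i^\top x\le b_i\text{ for }i\in[k]\},$$
with $a_i\neq0$ and rational coefficients of total bit length $n\ge d+k$. Let $\Omega$ be the set of points of $\mathbb S$ that satisfy every inequality strictly. It differs from $P\cap\mathbb S$ by a $\nu$-null set.

**Definition 1.1 (Constrained Fisher–Bingham distribution).** The partition function is $Z=Z(f,P)=\int_\Omega e^{-f}d\nu$. If $Z>0$, then $\mu$ is the distribution with density $\mathbf 1_\Omega\, e^{-f}/Z$ with respect to $\nu$.

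For example, the posterior of a uniformly random spike observed in Gaussian noise is a Bingham distribution. Each observed label $\operatorname{sign}(a^\top x)$ adds one inequality. The exponential mechanism for a private principal component (Chaudhuri et al., 2013) has the same form when the component must satisfy side constraints.

Inequalities cause two difficulties. First, rejection from the unconstrained distribution fails already for $k=1$: if $f=-\beta x_1$ with large $\beta$, the halfspace $x_1\le0$ has mass $e^{-\Omega(\beta)}$. Second, inequalities create modes. A concave quadratic in $k/2$ coordinates, each confined to a short symmetric interval, can have $2^{k/2}$ of them.

We measure the complexity of the constraints as follows.

**Definition 1.2 (Active sets).** A set $J\subseteq[k]$ is *active* if it is empty, or if some $x\in P$ with $\|x\|\le1$ has $a_i^\top x=b_i$ for all $i\in J$. Let $\mathcal A$ be the family of active sets, and put
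$$N=|\mathcal A|,\qquad \kappa=\min(4^k,N^3).$$

### 1.1 Our Contribution

The notation $O^*(\cdot)$ hides a factor $\operatorname{poly}(n,\log(1/\varepsilon))$ whose degree is an absolute constant.

**Theorem 1.3.** For every input and every $\varepsilon\in(0,1/2)$:

1. A deterministic algorithm decides whether $Z>0$ and, if so, computes $\log Z$ within $\varepsilon$, in time $O^*(\kappa)$.
2. If $Z>0$, a randomized algorithm samples within total variation distance $\varepsilon$ of $\mu$ in time $O^*(\kappa)$.

Both statements also hold with the unit ball in place of the sphere.

Time is counted in bit operations. Since $\mu$ is continuous, the sampler ends by naming a small rational cube, and the sample is the radial projection of a uniform point in that cube.

The theorem assumes nothing about the spectrum of $M$, the mass of $P$, or the angles between constraints. The time is polynomial for $k=O(\log d)$. It is also polynomial for any $k$ if only a constant number of constraints can be active together. The $2d$ constraints $|x_i|\le\alpha$, for constant $\alpha>0$, are an example.

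In general, exponential dependence on $k$ is necessary.

**Theorem 1.4.** Assume the Exponential Time Hypothesis for randomized algorithms. Then no algorithm with running time $2^{o(k)}\operatorname{poly}(n)$ samples within total variation distance $1/4$ of $\mu$, or approximates $Z$ within a factor of $2$. This holds even if $P$ is the non-negative orthant, $v=0$, and $M$ has polynomially bounded integer entries.

Theorem 1.3 also makes maximum likelihood efficient for truncated directional data, however small the probability of surviving the truncation.

**Corollary 1.5.** Let $P$ be known, with $\Omega\ne\emptyset$, and let $f$ be an unknown quadratic with coefficients in $[-R,R]$ for an integer $R\ge 1$. From $O(d^2\varepsilon^{-2}\log(dR/\varepsilon))$ samples of $\mu$, one can find a quadratic whose constrained distribution is within total variation distance $\varepsilon$ of $\mu$ with probability $0.99$. The time is $\kappa\operatorname{poly}(n,\log R,1/\varepsilon)$, where $n$ is the bit length of $P$.

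### 1.2 Related Work

**Unconstrained sampling.** The closest earlier result is the exact sampler of Ge et al. (2021) for $k=0$ and $v=0$. Its time is polynomial in $d$ and the spread of the eigenvalues of $M$. Power (2026) removed the latter dependence by showing that the rejection sampler of Kent et al. (2018) accepts with probability $\Omega(d^{-1/2})$.

**Constrained sampling and estimation.** Vempala and Wibisono (2026) sample from non-convex sets in time that depends on a Poincaré constant. For our distributions that constant can be exponential in $\|M\|$. The estimators of Daskalakis et al. (2018) and Lee et al. (2023) for truncated data concern log-concave families and use a lower bound on the surviving mass. On the sphere, Williams and Liu (2022) use score matching to avoid the partition function. We know of no earlier polynomial time algorithm for Definition 1.1 with a growing number of constraints.

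**Relationship with optimization and Gaussian integration.** We enumerate subsets of constraints and enforce each subset with equality, as Bienstock and Michalka (2014) and Avdiukhin and Yaroslavtsev (2022) do for optimization. For a simple polyhedron without redundant constraints, $N$ is the number of faces that meet the ball, which is the parameter of Bienstock and Michalka.

The recursion linking the subsets goes back to Schläfli and to Plackett (1954). Aomoto (1977) studied it for complex parameters, and Koyama and Takemura (2015) compute real orthant probabilities from a related system. Choosing Taylor steps by the distance to singularities is a standard way to solve such systems (van der Hoeven, 1999). What we add is a reduction from indefinite quadratics on the sphere to complex orthant integrals, together with a bit complexity bound that survives exponentially bad conditioning.

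### 1.3 Technical overview

**Gaussian corner case (Section 2).** We first integrate $e^{-\pi z^\top Wz}$ over a polyhedral cone, where $W$ is complex and has positive definite real part. After normalization, the derivative of this integral along a segment of matrices involves only integrals over faces of codimension two. Its coefficients are algebraic functions that are singular only at zeros of principal minors. A partition refined around these zeros makes every coefficient nearly a low-degree polynomial on each piece. We can therefore integrate one face at a time.

**General case (Section 3).** Any real quadratic, definite or not, can be the *imaginary* part of such a matrix. The real part may be exponentially small, since this costs only polynomially many bits. We encode the objective and the sphere in two matrices and integrate along the segment between them. The result is a negative moment of $f+c$ on $\Omega$, for a shift $c$.

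Negative moments have only exponential range, whereas $Z$ can be doubly exponential. They let us find a shift that makes the minimum of $f+c$ a constant. After that, polynomially many of them determine $Z$. To sample, we reveal noisy coordinates one at a time. Each observation adds a quadratic term to $f$ and leaves the constraints unchanged.

**Notation.** We write $\mathrm i=\sqrt{-1}$ and use principal branches of powers. The closed ball is $\mathcal B(x,r)$. In each statement, $n$ is the bit length of that statement's input. Every $\operatorname{poly}(\cdot)$ is a fixed polynomial, which the algorithms may use. Appendix A lists the standard facts we need.

## 2 Gaussian Corner Case

**Definition 2.1 (Corner integral).** A complex matrix $W=W^\top$ is *admissible* if $\operatorname{Re}W\succ0$. For a cone $K=\{z\in\mathbb R^D\mid Cz\ge0\}$, where $C$ has $s\ge1$ rows, all non-zero, let
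$$G_K(W)=\int_K e^{-\pi z^\top Wz}\,dz.$$

Input matrices have rational real and imaginary parts. We write $W_\theta=(1-\theta)W_0+\theta W_1$. The proofs for this section are in Appendix B.

**Theorem 2.2 (Corner integration).** Given $K$ and admissible $W_0,W_1$, one can compute in time $O^*(4^s)$ a piecewise polynomial that is within $\varepsilon$ of $G_K(W_\theta)$ for all $\theta\in[0,1]$.

We first replace $K$ by the orthant $O=\mathbb R_{\ge0}^s\times\mathbb R^D$. This removes linear dependence between constraints.

**Lemma 2.3.** In time $O^*(1)$ one can compute a rational $\eta>0$ and admissible $\widetilde W_0,\widetilde W_1$ such that $|G_K(W_\theta)-\eta^{-s}G_O(\widetilde W_\theta)|\le\varepsilon$ for all $\theta\in[0,1]$.

From now on $K=O$, and $D$ and $n$ refer to the new instance. For $J\subseteq[s]$, obtain $W_J(\theta)$ and $O_J$ by deleting the coordinates in $J$. Put
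$$\Delta_J=\det W_J,\qquad \Phi_J=\sqrt{\Delta_J}\int_{O_J}e^{-\pi z^\top W_Jz}\,dz.$$
Here $\sqrt{\Delta_J}$ is the product of the principal square roots of the eigenvalues of $W_J$. At the identity matrix, $\Phi_J=2^{|J|-s}$.

**Lemma 2.4 (Schläfli–Plackett recursion).** Let $\Sigma=W_J^{-1}$, and let primes denote derivatives in $\theta$. Then
$$\Phi_J'=\sum_{\substack{i<j\\ i,j\in[s]\setminus J}}\omega_{J,i,j}\,\Phi_{J\cup\{i,j\}},$$
where
$$\omega_{J,i,j}=\frac{\sqrt{\Delta_J}}{4\pi\sqrt{\Delta_{J\cup\{i,j\}}}}\left(2\Sigma_{ij}'-\Sigma_{ij}\frac{\Sigma_{ii}'}{\Sigma_{ii}}-\Sigma_{ij}\frac{\Sigma_{jj}'}{\Sigma_{jj}}\right).$$

**Lemma 2.5.** All $\Phi_J$ and $\omega_{J,i,j}$ are bounded by $2^{\operatorname{poly}(n)}$ on $[0,1]$. In time $O^*(4^s)$ one can partition $[0,1]$ into $O^*(2^s)$ dyadic intervals and approximate every $\omega_{J,i,j}$ on every interval within $\varepsilon$ by a polynomial of degree $O^*(1)$.

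> **Algorithm 1: FacetCorner.** Process the segment from $I$ to $W_0$, and then the segment from $W_0$ to $W_1$. On each segment:
>
> 1. Approximate the functions $\omega_{J,i,j}$ by Lemma 2.5.
> 2. For every $J\subseteq[s]$, in order of decreasing size, integrate the recursion of Lemma 2.4.
>
> The first segment starts from $\Phi_J=2^{|J|-s}$ and supplies the initial values for the second. Return an approximation of $\Phi_\emptyset/\sqrt{\Delta_\emptyset}$ on the second segment.

## 3 Main result

We now give the algorithms for Theorem 1.3. The proofs are in Appendix C.

It is enough to treat the sphere. The first $d$ coordinates of a uniform point on the sphere in $\mathbb R^{d+2}$ are uniform in the ball, and adding two unconstrained coordinates changes neither $k$ nor $N$.

### 3.1 Algorithm 2: Computing the partition function

Put $\gamma=(d-1)/2$. The first lemma passes from corners to the sphere. It makes no assumption on the sign of the quadratic.

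**Lemma 3.1.** Given a polyhedron $Q$ with $s$ constraints, a real quadratic polynomial $w$, and $\eta>0$, the integral
$$\int_{Q\cap\mathbb S}(2\eta+\mathrm i w)^{-\gamma}\,d\nu$$
can be computed within $\varepsilon$ in time $O^*(4^s)$.

When there are many constraints but few active sets, we combine it with a short inclusion–exclusion formula of the kind given by Edelsbrunner (1995) and Naiman and Wynn (1997).

**Lemma 3.2.** If $P$ meets $\mathcal B(0,1)$, then for every $x\in\mathcal B(0,1)$,
$$\mathbf 1_P(x)=\sum_{J\in\mathcal A}(-1)^{|J|}\prod_{i\in J}\mathbf 1[a_i^\top x>b_i].$$

Together these lemmas give all negative moments.

**Lemma 3.3.** Let $w$ be a quadratic polynomial with $w\ge1$ on $\Omega$, and let $j\ge0$ be an integer. Then $T_j(w)=\int_\Omega w^{-\gamma-j}d\nu$ can be computed within $\varepsilon$ in time $O^*(\kappa\operatorname{poly}(j+1))$.

The moments detect the minimum of $f$ because near-minimizers cannot have too little measure, even if $\Omega$ is disconnected.

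**Lemma 3.4.** There is an integer $\ell=\operatorname{poly}(n)$ such that, whenever $\Omega\ne\emptyset$,
$$\nu\{x\in\Omega\mid f(x)\le\textstyle\inf_\Omega f+1\}\ge2^{-\ell}.$$

> **Algorithm 2: FacetCount.**
>
> 1. Choose an integer $c\le2^{\operatorname{poly}(n)}$ with $c\ge1+\max_{\mathbb S}|f|$.
> 2. Test whether $T_0(f+c)=0$. If so, report $Z=0$.
> 3. Compute an integer $\hat m\in[t,t+2]$, where $t=T_\ell(f+c)^{-1/(\gamma+\ell)}$. If $\hat m\ge24$, decrease $c$ by $\lfloor\hat m/12\rfloor$ and repeat this step.
> 4. Approximate $g(y)=y^{-\gamma}e^{-1/y}$ on $[0,1]$ by a polynomial $\sum_jg_jy^j$.
> 5. Return $c+\log\sum_jg_jT_j(f+c)$.

### 3.2 Algorithm 3: Sampling

The usual reduction from sampling to counting (Jerrum et al., 1986) conditions on successive pieces of the sample. Confining every coordinate to an interval would add $2d$ constraints. We condition on Gaussian observations instead, as in stochastic localization (Eldan, 2013). Only one extra constraint is then present at a time.

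The parameters $h\ll\sigma$ below are negative powers of two. We write $[t]=h\lfloor t/h\rfloor$.

> **Algorithm 3: FacetSample.** For $j=1,\dots,d$:
>
> 1. Put $f_j(x)=f(x)+\sum_{i<j}(x_i-y_i)^2/(2\sigma^2)$, dropping the constant term.
> 2. Sample the rounded coordinate $[x_j]$ by binary search on the distribution function
> $$F_j(t)=Z(f_j,P\cap\{x_j\le t\})\,/\,Z(f_j,P).$$
> 3. Set $y_j=[x_j]+[\sigma\xi_j]$, where $\xi_j\sim\mathcal N(0,1)$.
>
> Return the radial projection of a uniform point in $y+[0,h)^d$.

## 4 Conclusion

Sampling from a non-convex quadratic on the sphere takes polynomial time under logarithmically many linear inequalities, at every temperature. The dependence $2^{\Theta(k)}$ is the right one under the Exponential Time Hypothesis.

We have not optimized the polynomial factors, and a practical sampler with the same guarantee remains to be found. It is also open whether $4^k$ can be lowered to the $2^k$ that suffices for optimization. Finally, for non-simple polyhedra $N$ can exceed the number of faces that meet the ball, and we do not know whether the smaller parameter is enough.

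## A Standard Facts

**Fact A.1 (Bit sizes; Grötschel et al., 1988; Kozlov et al., 1980).** For rational data of length $n$:

- A positive definite matrix has smallest eigenvalue at least $2^{-\operatorname{poly}(n)}$.
- The vertices of a polytope have $\operatorname{poly}(n)$ bits. A full-dimensional polytope contains a ball of radius $2^{-\operatorname{poly}(n)}$.
- In polynomial time one can decide whether a polyhedron is empty and, if not, find its minimum-norm point exactly. That point is rational.

**Fact A.2 (Roots; Pan, 1987).** All complex roots of a non-zero polynomial over $\mathbb Q+\mathrm i\mathbb Q$ can be approximated within $\varepsilon$, with multiplicity, in time $O^*(1)$.

**Fact A.3 (Caps and slabs).** Let $0<\rho\le1$. For $x\in\mathbb S$ we have $\nu(\mathcal B(x,\rho))\ge(\rho/3)^d$. The points within distance $\rho$ of any hyperplane have $\nu$-measure at most $\sqrt{d\rho}$.

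*Proof.* The sphere has a $\rho$-net of size at most $(3/\rho)^d$, which gives the first claim. For $d\ge3$, a coordinate has density at most $\sqrt{d/(2\pi)}$. For $d=2$, a slab has measure at most $\frac2\pi\arcsin\sqrt\rho\le\sqrt\rho$. ∎

**Fact A.4 (Jackson's theorem; Rivlin, 1969).** There is an absolute constant $C$ such that, for $g\in C^j[0,1]$ and $r\ge2j$, some polynomial of degree $r$ is uniformly within $(C/r)^j\|g^{(j)}\|_\infty$ of $g$. Interpolation at Chebyshev nodes loses a further factor of at most $O(\log r)$.

**Fact A.5 (Euler characteristic; Klain and Rota, 1997).** If the union of finitely many compact convex sets $X_i$, $i\in I$, is non-empty and convex, then
$$\sum_{\emptyset\ne J\subseteq I}(-1)^{|J|-1}\,\mathbf 1\Big[\bigcap_{i\in J}X_i\ne\emptyset\Big]=1.$$

## B Missing Proofs from Section 2

By Fact A.1 we can choose $\lambda\le1\le\Lambda$, with $1/\lambda$ and $\Lambda$ at most $2^{\operatorname{poly}(n)}$, such that $\operatorname{Re}W_\theta\succeq\lambda I$ and $\|W_\theta\|\le\Lambda$ on $[0,1]$. Every complex vector $z$ satisfies $\operatorname{Re}(z^*W_\theta z)\ge\lambda\|z\|^2$. So each principal submatrix has singular values in $[\lambda,\Lambda]$ and eigenvalues with real part at least $\lambda$. In particular, $\sqrt{\Delta_J}$ is a continuous branch, and
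$$\lambda^D\le|\Delta_J|\le\Lambda^D,\qquad|\Phi_J|\le(\Lambda/\lambda)^{D/2}.\tag{1}$$

**Proof of Lemma 2.3.** Let $\widetilde W_\theta$ be the matrix of the form
$$(u,z)\mapsto z^\top W_\theta z+\eta^{-2}\|u-Cz\|^2.$$
It is admissible and affine in $\theta$. Substituting $u=Cz+\eta y$ gives
$$\eta^{-s}G_O(\widetilde W_\theta)=\int_{\mathbb R^D}e^{-\pi z^\top W_\theta z}\,\Pr_y[Cz+\eta y\ge0]\,dz,$$
where $y$ has density $e^{-\pi\|y\|^2}$.

The modulus of the exponential is at most $\lambda^{-D/2}$ times the Gaussian density $\lambda^{D/2}e^{-\pi\lambda\|z\|^2}$. Draw $z$ from that density, and let $c_i$ be row $i$ of $C$. Adding $\eta y_i$ changes the sign of $c_i^\top z$ with probability
$$\tfrac1\pi\arctan\big(\eta\sqrt\lambda/\|c_i\|\big)\le\eta/\|c_i\|.$$
The total error is thus at most $\lambda^{-D/2}\eta\sum_i\|c_i\|^{-1}$, and $\eta=\varepsilon2^{-\operatorname{poly}(n)}$ suffices. ∎

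**Proof of Lemma 2.4.** Write $W=W_J$, $e(z)=e^{-\pi z^\top Wz}$, $G_J=\int_{O_J}e$ and $E=\int_{O_J}\nabla^2e$. Gaussian decay justifies the differentiations and integrations below.

From $\nabla^2e=(4\pi^2Wzz^\top W-2\pi W)e$ we get
$$\int_{O_J}zz^\top e=\frac{\Sigma E\Sigma}{4\pi^2}+\frac{\Sigma\,G_J}{2\pi}.$$
Since $\Sigma'=-\Sigma W'\Sigma$ and $\Delta_J'/\Delta_J=\operatorname{tr}(\Sigma W')$, it follows that
$$G_J'=-\pi\operatorname{tr}\Big(W'\int_{O_J}zz^\top e\Big)=\frac{\operatorname{tr}(\Sigma'E)}{4\pi}-\frac{\Delta_J'}{2\Delta_J}G_J.$$
Therefore $\Phi_J'=\sqrt{\Delta_J}\operatorname{tr}(\Sigma'E)/(4\pi)$.

It remains to find $E$. If coordinate $i$ or $j$ is unconstrained, then $E_{ij}=0$. For distinct $i,j\in[s]\setminus J$, integrating in $z_i$ and $z_j$ gives $E_{ij}=G_{J\cup\{i,j\}}$.

For a diagonal entry with $i\in[s]\setminus J$, apply $\partial_i$ to the identity $\sum_j\Sigma_{ij}\partial_je=-2\pi z_ie$ and integrate over $O_J$. The right side contributes zero, because $z_ie$ vanishes at $z_i=0$. Since $\Sigma_{ii}=\Delta_{J\cup\{i\}}/\Delta_J\ne0$,
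$$E_{ii}=-\sum_{j\in[s]\setminus(J\cup\{i\})}\frac{\Sigma_{ij}}{\Sigma_{ii}}\,G_{J\cup\{i,j\}}.$$
Collecting the coefficient of $G_{J\cup\{i,j\}}$ in $\operatorname{tr}(\Sigma'E)$ gives the formula. ∎

**Proof of Lemma 2.5.** *The partition.* Each $\Delta_J$ is a polynomial in $\theta$ of degree at most $D$. It has no complex root at distance less than $\delta=\lambda/(2\Lambda)$ from $[0,1]$, since moving $\theta$ by less than $\delta$ changes $W_J$ by less than its smallest singular value. Compute the at most $2^sD$ roots within $\delta/100$ using Fact A.2.

Starting from $[0,1]$, bisect an interval with center $t$ and half-length $h$ whenever a computed root lies within $5h$ of $t$. A bisected interval has $h\ge\delta/6$. Hence every interval has $h\ge\delta/12$, and there are $\operatorname{poly}(n)$ levels. Each root causes at most six bisections per level. We obtain $O^*(2^s)$ intervals in time $O^*(4^s)$. For each final interval, all true roots are at distance at least $5h-\delta/100\ge4h$ from $t$.

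*Bounds.* Fix a final interval. On the disc $|\theta-t|\le2h$, every root $\zeta$ satisfies $\frac12\le|\theta-\zeta|/|t-\zeta|\le\frac32$. By (1), on this disc,
$$(\lambda/2)^D\le|\Delta_J(\theta)|\le(2\Lambda)^D.$$
In particular, each $\sqrt{\Delta_J}$ extends analytically to the disc.

By Cramer's rule, the bracket in the definition of $\omega_{J,i,j}$ is a polynomial divided by $\Delta_J^2\Delta_{J\cup\{i\}}\Delta_{J\cup\{j\}}$. The numerator has degree $O(D)$ and coefficients of $\operatorname{poly}(n)$ bits. So $\omega_{J,i,j}$ is analytic on the disc and bounded there by some $B=2^{\operatorname{poly}(n)}$.

*Approximation.* By Cauchy's estimate, the Taylor polynomial of degree $r$ at $t$ has error at most $B2^{-r}$ on the interval. Thus $r=O^*(1)$ suffices.

To compute it, write $\sqrt{\Delta_J(\theta)}=\sqrt{\Delta_J(t)}\,(\Delta_J(\theta)/\Delta_J(t))^{1/2}$. Fact A.2, applied to the characteristic polynomial of $W_J(t)$, approximates the first factor. Apart from $1/(4\pi)$, the other factors are power series over $\mathbb Q+\mathrm i\mathbb Q$ whose first $r$ terms can be computed exactly in time $O^*(1)$. There are at most $s^22^s$ functions per interval, so the total time is $O^*(4^s)$. ∎

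**Proof of Theorem 2.2.** By Lemma 2.3 it is enough to treat $K=O$, since the factor $\eta^{-s}$ costs only $O^*(1)$ bits of precision.

Consider one segment in Algorithm 1. Let $B\ge1$ be the bound of Lemma 2.5. Suppose the initial values and the approximations of the $\omega_{J,i,j}$ have error at most $\xi\le1$. Let $e_r$ be the largest uniform error in $\Phi_J$ over sets with $s-|J|=r$. Then $e_0,e_1\le\xi$, and
$$e_r\le\xi+s^2\big((B+1)e_{r-2}+B\xi\big)\le4s^2B\max(e_{r-2},\xi).$$
All errors are therefore at most $(4s^2B)^s\xi\le2^{\operatorname{poly}(n)}\xi$. Applying this to both segments shows that $O^*(1)$ bits of precision suffice.

Round the approximations to dyadic coefficients and integrate exactly. The recursion has depth at most $s/2$. Each level adds $O^*(1)$ to the degree and multiplies a common denominator by a number of $O^*(1)$ bits. So every polynomial has size $O^*(1)$. There are $2^s$ sets and $O^*(2^s)$ intervals, which gives time $O^*(4^s)$.

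Finally, the proof of Lemma 2.5 also approximates $1/\sqrt{\Delta_\emptyset}$ on the same partition. Multiplying by it gives the output. ∎

## C Missing Proofs from Section 3

**Proof of Lemma 3.1.** For a small rational $\tau\in(0,1/4)$, define
$$U(x)=\eta(1+\|x\|^2)+\mathrm iw(x),\qquad V_\pm(x)=\tau(1+\|x\|^2)\pm\mathrm i(\|x\|^2-1).$$
Identify a quadratic polynomial with its symmetric matrix in the variables $(1,x)$. The real parts of these matrices are $\eta I$ and $\tau I$, so they are admissible.

*Step 1: integrating over $Q$.* Write $Q=\{x\mid a_i^\top x\le b_i,\ i\in[s]\}$, and let
$$K=\{(z_0,z)\mid z_0\ge0,\ a_i^\top z\le b_iz_0\text{ for }i\in[s]\}.$$
For an admissible quadratic $W$, the substitution $(z_0,z)=r(1,x)$ gives
$$G_K(W)=\int_Q\int_0^\infty r^de^{-\pi r^2W(x)}\,dr\,dx=\frac{\Gamma(\gamma+1)}{2\pi^{\gamma+1}}\int_QW(x)^{-\gamma-1}dx.$$

For complex numbers $u,v$ with positive real parts, Feynman's parameter formula states that
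$$u^{-\gamma}v^{-1}=\gamma\int_0^1\theta^{\gamma-1}\big(\theta u+(1-\theta)v\big)^{-\gamma-1}d\theta.$$
It follows by differentiating $v^{-1}\theta^\gamma(\theta u+(1-\theta)v)^{-\gamma}$. Combining the two identities,
$$\int_QU^{-\gamma}V_\pm^{-1}dx=\frac{2\pi^{\gamma+1}}{\Gamma(\gamma)}\int_0^1\theta^{\gamma-1}G_K\big(\theta U+(1-\theta)V_\pm\big)\,d\theta.\tag{2}$$
Fubini's theorem applies because $|\theta U+(1-\theta)V_\pm|\ge\min(\eta,\tau)(1+\|x\|^2)$ and $2(\gamma+1)>d$.

The product of $\theta^{\gamma-1}$ and a piecewise polynomial integrates in closed form. So Theorem 2.2 evaluates (2) in time $O^*(4^s)$, provided that $\tau$ has $O^*(1)$ bits.

*Step 2: concentrating on the sphere.* With $r=\|x\|$, put
$$\psi(r)=V_+^{-1}+V_-^{-1}=\frac{2\tau(1+r^2)}{\tau^2(1+r^2)^2+(r^2-1)^2}.$$
We have $V_\pm=(\tau\mp\mathrm i)+(\tau\pm\mathrm i)r^2$. Also, $\int_0^\infty(\alpha+\beta r^2)^{-1}dr=\pi/(2\sqrt\alpha\sqrt\beta)$ when $\alpha$ and $\beta$ have positive real parts. Hence
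$$\int_0^\infty\psi(r)\,dr=\frac\pi{\sqrt{1+\tau^2}},\qquad0\le\psi(r)\le\frac{2\tau}{(r-1)^2}.\tag{3}$$

In polar coordinates, the sum of the two integrals (2) is the area of $\mathbb S$ times $\int_0^\infty\psi H\,dr$, where
$$H(r)=r^{d-1}\int_{\mathbb S}\mathbf 1_Q(ru)\,U(ru)^{-\gamma}\,d\nu(u).$$
The quantity we want is $H(1)$. Since $2\gamma=d-1$, we have $|H(r)|\le\eta^{-\gamma}$ for all $r$.

Let $|r-1|\le1/2$. There the function $r^{d-1}U(ru)^{-\gamma}$ and its derivative in $r$ are bounded by $2^{\operatorname{poly}(n)}$. Moreover, $\mathbf 1_Q(ru)\ne\mathbf 1_Q(u)$ only if $u$ is within $|r-1|$ of a constraint hyperplane. By Fact A.3,
$$|H(r)-H(1)|\le2^{\operatorname{poly}(n)}\sqrt{|r-1|}.$$
By (3), the mass of $\psi$ on $|r-1|>\sqrt\tau$ is at most $4\sqrt\tau$. Therefore
$$\Big|\int_0^\infty\psi H\,dr-\frac{\pi H(1)}{\sqrt{1+\tau^2}}\Big|\le2^{\operatorname{poly}(n)}\tau^{1/4}+8\eta^{-\gamma}\sqrt\tau.$$
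Taking $\tau=\varepsilon^42^{-\operatorname{poly}(n)}$ completes the proof. ∎

**Proof of Lemma 3.2.** If $x\in P$, only $J=\emptyset$ contributes. Otherwise let $I\ne\emptyset$ be the set of constraints violated by $x$. Put $X=P\cap\mathcal B(0,1)$ and $X_i=\{y\in X\mid a_i^\top y=b_i\}$ for $i\in I$.

Consider a ray from $x$ that meets $X$, and let $y$ be its first point in $X$. The segment $[x,y)$ lies in the ball, so it lies outside $P$. Hence some constraint is tight at $y$ and violated on this segment, which means $y\in\bigcup_iX_i$. Conversely, every $y\in X_i$ is the first point of $X$ on its ray, since constraint $i$ fails on $[x,y)$.

Project centrally from $x$ onto a hyperplane that strictly separates $x$ from $X$. The projection maps $\bigcup_iX_i$ bijectively onto the image of $X$. The images of the $X_i$ are therefore compact convex sets with a convex union, and they have the same intersection pattern as the $X_i$. Fact A.5 gives $\sum_{J\subseteq I,\,J\in\mathcal A}(-1)^{|J|}=0$, as required. ∎

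**Proof of Lemma 3.3.** If $P$ misses the ball, which Fact A.1 can test, the answer is zero. Otherwise, the family $\mathcal A$ is closed under subsets, and membership is a minimum-norm computation. We can list it in time $O^*(N)$ by adding one constraint at a time. This is within budget, as $N\le2^k$.

Let $j=0$. For $w\ge1$,
$$\big|(2\eta+\mathrm iw)^{-\gamma}-e^{-\mathrm i\pi\gamma/2}w^{-\gamma}\big|\le2\gamma\eta.$$
So it suffices to integrate $(2\eta+\mathrm iw)^{-\gamma}$ over $\Omega$ for $\eta=\varepsilon/(4\gamma)$. Lemma 3.1 does this in time $O^*(4^k)$.

Alternatively, Lemma 3.2 writes the integral as a signed sum of $N$ integrals over the polyhedra $\{x\mid a_i^\top x\ge b_i,\ i\in J\}$, $J\in\mathcal A$. Every active $J$ has $2^{|J|}\le N$. Evaluating each term within $\varepsilon/(2N)$ thus takes total time $O^*(N^3)$. We use the cheaper method.

For $j\ge1$, let $F(t)=T_0(w+t)$ for $t\ge0$. Then
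$$F^{(j)}(t)=(-1)^j\gamma(\gamma+1)\cdots(\gamma+j-1)\,T_j(w+t).$$
The difference quotient $h^{-j}\sum_{l=0}^j(-1)^{j-l}\binom jlF(lh)$ equals $F^{(j)}(t)$ for some $t\in[0,jh]$. For such $t$,
$$|T_j(w+t)-T_j(w)|\le(\gamma+j)jh.$$
Take $h=\varepsilon/(2j(\gamma+j))$ and evaluate each $F(lh)$ within $\varepsilon(h/2)^j/4$. The product $\gamma(\gamma+1)\cdots(\gamma+j-1)$ is at least $1/2$, so the total error is at most $\varepsilon$. ∎

**Proof of Lemma 3.4.** Let $P'=P\cap[-2,2]^d$. Since $\Omega\ne\emptyset$, this polytope is full-dimensional and its minimum-norm point has norm less than $1$. By Fact A.1 there is $\rho=2^{-\operatorname{poly}(n)}<1$ with two properties:

1. Every vertex $y$ of $P'$ with $\|y\|>1$ has $\|y\|\ge1+\rho$.
2. Some $z$ with $\|z\|<1$ satisfies $\mathcal B(z,\rho)\subseteq P$.

For the second, shrink a ball in $P'$ toward the minimum-norm point, whose norm is at most $1-2^{-\operatorname{poly}(n)}$.

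Choose $x\in\Omega$ with $f(x)\le\inf_\Omega f+1/2$. Let $y$ be a vertex of $P'$ that maximizes $x^\top y$. As $x$ is interior to $P'$, we have $x^\top y>1$. Thus $\|y\|\ge1+\rho$ and $\|y-x\|\ge\rho$.

For $\alpha\in(0,1)$, put $x_+=x+\alpha(y-x)$ and $\tau=\alpha^2\rho^2/10$. Then $\|x_+\|^2\ge1+10\tau$, so $\|x_+\|\ge1+10\tau/3$. Consequently,
$$\|(1-\tau)x+\tau z\|<1<(1-\tau)(1+10\tau/3)-\tau\le\|(1-\tau)x_++\tau z\|.$$
So for some $u\in[x,x_+]$, the point $x'=(1-\tau)u+\tau z$ lies on $\mathbb S$.

By convexity, $\mathcal B(x',\tau\rho)\subseteq P$. Every point of this ball is within $\alpha\|y-x\|+3\tau\le4\alpha\sqrt d$ of $x$. Choose $\alpha=2^{-\operatorname{poly}(n)}$ so that $f$ changes by at most $1/2$ over this distance on $\mathbb S$. By Fact A.3, the cap around $x'$ has measure at least $(\tau\rho/3)^d\ge2^{-\operatorname{poly}(n)}$. ∎

**Proof of Theorem 1.3, part 1.** We follow Algorithm 2, with $w=f+c$.

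*Testing for zero.* Initially $1\le w\le2c$ on $\mathbb S$. By Lemma 3.4, $T_0(w)$ is either zero or at least $2^{-\ell}(2c)^{-\gamma}$. Lemma 3.3 distinguishes these cases.

*Finding the shift.* Let $m=\inf_\Omega w$. We maintain $1\le m\le2^{\operatorname{poly}(n)}$. Lemma 3.4 gives
$$2^{-\ell}(m+1)^{-\gamma-\ell}\le T_\ell(w)\le m^{-\gamma-\ell}.$$
Thus $T_\ell(w)\ge2^{-\operatorname{poly}(n)}$, so polynomially many bits of it suffice to find $\hat m$. The same inequalities give $m\le t\le2(m+1)$, and hence $m\le\hat m\le6m$.

If $\hat m\ge24$, then $m\ge4$, and the decrease $\lfloor\hat m/12\rfloor$ lies in $[m/24,m/2]$. The invariant is preserved. After $\operatorname{poly}(n)$ rounds the loop stops with $1\le m<24$. At that point,
$$e^{-c}Z=\int_\Omega e^{-w}d\nu\ge e^{-25}2^{-\ell}.\tag{4}$$

*Expanding the exponential.* For $y>0$, every complex $\zeta$ with $|\zeta-y|\le y/2$ satisfies $|\zeta|\ge y/2$ and $\operatorname{Re}(1/\zeta)\ge2/(3y)$. For an integer $j\ge\gamma$, Cauchy's estimate gives
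$$|g^{(j)}(y)|\le j!\,(2/y)^{j+\gamma}e^{-2/(3y)}\le j!\,\big(3(j+\gamma)/e\big)^{j+\gamma}\le(9j^3)^j.$$
The function $g$ extends smoothly to $y=0$. By Fact A.4, Chebyshev interpolation of degree $O(j^3)$ approximates it within $2^{-j}$ on $[0,1]$. The coefficients $g_l$ are bounded by $2^{\operatorname{poly}(j)}$ and can be approximated in polynomial time.

Since $e^{-w}=w^{-\gamma}g(1/w)$ and $w\ge1$ on $\Omega$,
$$\Big|e^{-c}Z-\sum_lg_lT_l(w)\Big|\le2^{-j}.$$
By (4), a choice $j=O(d+\ell+\log(1/\varepsilon))$ gives relative error at most $\varepsilon/4$. Evaluating the sum to the same accuracy yields $\log Z$ within $\varepsilon$. In total we make $O^*(1)$ calls to Lemma 3.3, each with $O^*(1)$ bits of precision. ∎

**Proof of Theorem 1.3, part 2.** Let $X\sim\mu$ and $Y=X+\sigma\xi$, where $\xi\sim\mathcal N(0,I)$ is independent of $X$. All distances between laws below are in total variation.

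*The law of $Y/\|Y\|$ is close to $\mu$.* By Lemma 3.4, the density $p=d\mu/d\nu$ is at most $e2^\ell$. Let $u\sim\nu$ and $u'=(u+\sigma\xi)/\|u+\sigma\xi\|$. By rotation invariance, $u'\sim\nu$. For every measurable $E$,
$$\big|\Pr[Y/\|Y\|\in E]-\mu(E)\big|=\big|\mathbb E\,(p(u)-p(u'))\mathbf 1_E(u')\big|\le\mathbb E\,|p(u)-p(u')|.$$

We have $\|u-u'\|\le2\sigma\|\xi\|$, which exceeds $\sqrt\sigma$ with probability at most $2\sqrt{d\sigma}$. By Fact A.3, $u$ is within $\sqrt\sigma$ of a constraint hyperplane with probability at most $k\sqrt d\,\sigma^{1/4}$. Outside these two events, $u$ and $u'$ are both in $\Omega$ or both outside it, so $|p(u)-p(u')|\le2^{\operatorname{poly}(n)}\sqrt\sigma$.

The expectation is therefore at most $2^{\operatorname{poly}(n)}\sigma^{1/4}$. A choice $\sigma=\varepsilon^42^{-\operatorname{poly}(n)}$, rounded down to a power of two, makes it at most $\varepsilon/2$.

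*Algorithm 3 simulates $Y$.* By Bayes' rule, given $Y_1,\dots,Y_{j-1}$, the vector $X$ has the constrained distribution with potential
$$f(x)+\sum_{i<j}(x_i-Y_i)^2/(2\sigma^2).$$
Suppose $y_i=[Y_i]$ for all $i<j$. The conditional laws of $y_j$ and $[Y_j]$ differ for three reasons.

1. The potential $f_j$ differs from the one above by a constant plus a function bounded by $dh/\sigma^2$ on $\mathbb S$. This contributes $O(dh/\sigma^2)$.
2. Binary search compares a uniform number with values of $F_j$, both known within $h^2$. All comparisons are correct unless that number lies within $2h^2$ of one of the $O(1/h)$ grid values of $F_j$. This contributes $O(h)$.
3. Rounding $x_j$ before adding the noise contributes $O(h/\sigma)$. The variable $[\sigma\xi_j]$ is generated within distance $O(h)$ by truncation and the same binary search.

Coupling step by step, we get $y=[Y]$ except with probability $O(d^2h/\sigma^2)$.

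Given $X$, replacing the Gaussian density of $Y$ by its average on each grid cube changes its law by $O(dh/\sigma)$. So the law of a uniform point in $y+[0,h)^d$ is within $O(d^2h/\sigma^2)$ of the law of $Y$. This is at most $\varepsilon/2$ when $h$ is a small constant times $\varepsilon\sigma^2/d^2$. Radial projection does not increase the distance.

*Running time.* We call part 1 a total of $O(d\log(1/h))$ times. Each instance has $O^*(1)$ bits, at most $k+1$ constraints, and at most $2N$ active sets. The total time is $O^*(\kappa)$. ∎

## D Missing Proofs from Section 1

**Proof of Theorem 1.4.** Under the hypothesis, no randomized $2^{o(d)}$-time algorithm decides whether a graph on $d$ vertices has an independent set of a given size $t$ (Impagliazzo et al., 2001). We may assume $2\le t\le d$.

Let $A$ be the adjacency matrix and $\alpha$ the independence number. Motzkin and Straus (1965) showed that $x^\top(A+I)x\ge(\sum_ix_i)^2/\alpha$ for all $x\ge0$. Take $P=\mathbb R_{\ge0}^d$, so that $k=d$, and let $f=\beta q$, where
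$$q(x)=(2t-1)\,x^\top(A+I)x-2\Big(\sum_ix_i\Big)^2.$$

If $\alpha\le t-1$, then $q\ge1/d$ on $\Omega$, and $Z\le1$.

If $\alpha\ge t$, let $x$ be the normalized indicator of an independent set of size $t$. Then $q(x)=-1$. The function $q$ is $6d^2$-Lipschitz on the ball, so $q\le-1/2$ on the cap of radius $\rho=1/(12d^2)$ around $x$. Taking absolute values of coordinates maps this cap into itself. Hence at least a $2^{-d}$ fraction of it lies in $P$, and Fact A.3 gives
$$Z\ge e^{\beta/2}(\rho/6)^d\ge10$$
for an integer $\beta=O(d\log d)$. It follows that $\mu(q\ge0)\le1/Z\le1/10$.

A factor-$2$ estimate of $Z$ separates the two cases. So does the value of $q$ at one approximate sample, with success probability at least $0.65$. ∎

**Proof of Corollary 1.5.** Let $\theta\in[-R,R]^D$, with $D\le2d^2$, list the coefficients of a quadratic $f_\theta$. Let $p_\theta$ be the corresponding density, and let $\theta^*$ be the true parameter. For samples $X_1,\dots,X_m$, the negative log-likelihood is
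$$L(\theta)=\sum_{i=1}^mf_\theta(X_i)+m\log Z(f_\theta,P).$$
It is convex and $2m$-Lipschitz in the $\ell_1$ norm. By Theorem 1.3 we can evaluate it to any accuracy, reading polynomially many bits of each sample.

A convex function with such an evaluation oracle can be approximately minimized over a cube in oracle polynomial time (Grötschel et al., 1988). Minimize $L$ within $1$ and round to the grid of spacing $1/(mD)$. This gives a grid point $\hat\theta$ with $L(\hat\theta)\le L(\theta^*)+3$.

Fix a grid point $\theta$ whose distribution is more than $\varepsilon$ from $\mu$. Then $\int\sqrt{p_\theta p_{\theta^*}}\,d\nu\le\sqrt{1-\varepsilon^2}$. Markov's inequality for the square root of the likelihood ratio gives
$$\Pr[L(\theta)\le L(\theta^*)+3]\le e^{3/2}e^{-m\varepsilon^2/2}.$$
There are $(2RmD+1)^D$ grid points. For $m=O(d^2\varepsilon^{-2}\log(dR/\varepsilon))$ with a large enough constant, a union bound shows that with probability $0.99$ no such point is returned. ∎
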